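# A Short Proof of the Optimal Error Exponents in Universal Sequential Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper concerns binary classification when the testing sequence and both training sequences arrive sequentially and the two underlying distributions are unknown. Hsu, Li and Wang showed that the optimal error exponents are Rényi divergences under a universal constraint on the expected stopping time, and generalized Jensen-Shannon (GJS) divergences under a universal constraint on the error probability. We give a short, self-contained proof of both theorems, for the original tests and thresholds. Achievability rests on one random series whose mean is at most one. On every sample path, each test stops no later than a deterministic time plus such a series, and it errs only if such a series is large. Taking expectations and applying Markov's inequality then yields both universality guarantees and both exponents. Almost sure limits, uniform integrability and stability results for convex programs are not needed.

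## I. INTRODUCTION

When two known distributions are tested against each other, sequential sampling allows both error exponents to reach their largest values at once [1], [2]. If the distributions are accessible only through training data, as in the classification problems of Gutman [3] and Haghifam *et al.* [4], one can ask how much of this gain survives a guarantee that must hold for every pair of distributions.

Hsu, Li and Wang [5] settled this question in the fully sequential setup. Their Sequential Type Matching Test (STMT) is optimal when the guarantee concerns the expected stopping time, and their Sequential Type Discriminating Test (STDT) is optimal when it concerns the error probability. The results have since been carried over to multiple classes [6], outlier detection [7] and sequence matching [8]. Li and Wang [9] developed a broader framework for the stopping-time constraint, using a different test and distributions bounded away from the boundary of the simplex. The same two divergences govern two-sample testing [10]. Optimal stopping times under an error constraint are known for very general models [11], [12], through other tests.

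However, the two exponents are obtained in [5] by separate arguments. For STMT, the proof sums type bounds over time, and then appeals to the joint convexity of the GJS divergence and to a continuity theorem for optimization problems. For STDT, it follows Li *et al.* [13] through three lemmas: an exponential tail bound, an almost sure limit for the normalized stopping time, and uniform integrability. Diao and Zhou [7], who simplify the analysis of [13], also go through uniform integrability.

In this work, we replace both arguments by a single one. Firstly, we collect the deviations of the types from the true distributions, over all times, into a random series that depends on neither the nominal length nor the error level. A bound on its mean is the only probability estimate in the achievability proof. Secondly, we observe that the two tests use this series in the same two ways, with the roles of stopping and erring exchanged. Finally, we include the converse, which is the classical change of measure, applied to two explicit alternatives.

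The ingredients have a history. The moment bound behind the series is the usual bound on Shtarkov's sum [14]; see [15] for sharper estimates. Counting the times of large deviation goes back to Hsu and Robbins [16], and related devices bound expected stopping times in [17], [18]. Our checks of the two universality constraints repackage the type counting of [5]. The contribution is the pathwise argument by which that same count also delivers both exponents.

*Notation:* Logarithms are to base 2. We write $\mathcal P(\mathcal X)$ for the probability simplex on $\mathcal X$, $\Pi_{x^k}$ for the type (empirical distribution) of $x^k=(x_1,\dots,x_k)$, and $\mathrm D(\cdot\|\cdot)$ for the KL divergence.

## II. PROBLEM FORMULATION

We use the model of [5]. Fix $\alpha>0$ and a finite alphabet $\mathcal X$ of size $d\ge2$. The unknown distributions satisfy

$$P_0\ne P_1,\qquad \operatorname{supp}(P_0)=\operatorname{supp}(P_1)=\mathcal X. \tag{1}$$

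Under hypothesis $\mathcal H_\theta$, $\theta\in\{0,1\}$, there are three independent i.i.d. sequences: $X_k\sim P_\theta$, $T_{0,k}\sim P_0$ and $T_{1,k}\sim P_1$. Their joint law is $\mathbb P_\theta$, with expectation $\mathbb E_\theta$. The information available at time $k$ is $\mathcal F_k=\sigma(X^k,T_0^{N_k},T_1^{N_k})$, where $N_k=\lceil\alpha k\rceil$.

*Definition 1 (Test):* A test $\Phi=(\tau,\delta)$ consists of an almost surely finite stopping time $\tau$ of $\{\mathcal F_k\}$ and an $\mathcal F_\tau$-measurable decision $\delta\in\{0,1\}$. Its error probabilities are $\pi_{1|0}(\Phi)=\mathbb P_0\{\delta=1\}$ and $\pi_{0|1}(\Phi)=\mathbb P_1\{\delta=0\}$.

*Definition 2 (Expected-Stopping-Time Universality):* A family $\{\Phi_n\}$ meets this constraint if, for every pair obeying (1), both error probabilities tend to zero as $n\to\infty$, and $\mathbb E_\theta[\tau_n]\le n$ for all $n$ and $\theta$. Its exponents are

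$$e_\theta=\liminf_{n\to\infty}\frac{-\log\pi_{1-\theta|\theta}(\Phi_n)}{n}.$$

*Definition 3 (Error-Probability Universality):* A family $\{\Phi_\beta\}_{\beta\in(0,1)}$ meets this constraint if, for every pair obeying (1) and every $\beta$, both error probabilities of $\Phi_\beta$ are at most $\beta$. Its exponents are

$$\tilde e_\theta=\liminf_{\beta\to0}\frac{-\log\beta}{\mathbb E_\theta[\tau_\beta]}.$$

## III. PRELIMINARIES

We recall the two divergences, together with one standard identity for each.

### A. Generalized Jensen-Shannon Divergence

For $U,V\in\mathcal P(\mathcal X)$ and $M=\frac{\alpha U+V}{1+\alpha}$, let

$$\mathrm{GJS}(U,V,\alpha)=\alpha\mathrm D(U\|M)+\mathrm D(V\|M).$$

It is nonnegative and vanishes exactly when $U=V$. It is continuous on $\mathcal P(\mathcal X)^2$, since it equals $(1+\alpha)H(M)-\alpha H(U)-H(V)$, where $H$ is the entropy. For $P$ of full support, adding $\sum_x(\alpha U(x)+V(x))\log\frac{M(x)}{P(x)}$ to both sides of the definition gives

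$$\mathrm{GJS}(U,V,\alpha)+(1+\alpha)\mathrm D(M\|P)=\alpha\mathrm D(U\|P)+\mathrm D(V\|P). \tag{2}$$

We abbreviate $J=\mathrm{GJS}(P_1,P_0,\alpha)>0$.

### B. Rényi Divergence

For $a\in(0,1)$, let $\mathrm D_a(P\|Q)=\frac1{a-1}\log\sum_xP(x)^aQ(x)^{1-a}$, and abbreviate $R=\mathrm D_{\frac\alpha{1+\alpha}}(P_1\|P_0)$. By this definition,

$$W(x)=\big(2^RP_1(x)^\alpha P_0(x)\big)^{\frac1{1+\alpha}}$$

is a probability distribution. It has full support, and $W\ne P_0$ because $P_1/P_0$ is not constant. Substituting $W$ into $\mathrm D(V\|W)$ gives, for every $V\in\mathcal P(\mathcal X)$ (cf. [19]),

$$R+(1+\alpha)\mathrm D(V\|W)=\alpha\mathrm D(V\|P_1)+\mathrm D(V\|P_0). \tag{3}$$

In particular, $R=\alpha\mathrm D(W\|P_1)+\mathrm D(W\|P_0)>0$.

## IV. MAIN RESULTS

The tests and theorems in this section are those of [5]. We prove the converse parts in Section V and the achievability parts in Section VI. Both tests are built from

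$$G_{i,k}=\mathrm{GJS}\big(\Pi_{T_i^{N_k}},\Pi_{X^k},\alpha\big),\qquad f(k)=\frac{2d\log(k+1)+d\log(N_k+1)}{k}.$$

When both decisions qualify at the stopping time, the tie may be broken by any rule.

### A. Expected-Stopping-Time Universality

*Definition 4 (STMT):* For an integer $n\ge2$, the test stops at

$$\tau=\inf\{k\ge n-1:\ \min(G_{0,k},G_{1,k})\le f(k)\}$$

and outputs an index $\delta$ with $G_{\delta,\tau}\le f(\tau)$.

*Theorem 1 ([5, Theorem 1]):* For every pair obeying (1), each family meeting the constraint of Definition 2 has

$$e_0\le\mathrm D_{\frac\alpha{1+\alpha}}(P_1\|P_0),\qquad e_1\le\mathrm D_{\frac\alpha{1+\alpha}}(P_0\|P_1).$$

The STMT family, indexed by all $n\ge2$, meets the constraint and attains both bounds.

### B. Error-Probability Universality

*Definition 5 (STDT):* For $\beta\in(0,1)$, put $b=-\log(\beta(d-1))$. The test stops at

$$\tau=\inf\{k\ge1:\ \max(G_{0,k},G_{1,k})>f(k)+b/k\}$$

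and outputs an index $\delta$ with $G_{1-\delta,\tau}>f(\tau)+b/\tau$.

*Theorem 2 ([5, Theorem 2]):* For every pair obeying (1), each family meeting the constraint of Definition 3 has

$$\tilde e_0\le\mathrm{GJS}(P_1,P_0,\alpha),\qquad \tilde e_1\le\mathrm{GJS}(P_0,P_1,\alpha).$$

The STDT family, indexed by all $\beta\in(0,1)$, meets the constraint and attains both bounds.

*Remark 1:* Since ties are arbitrary, the statements are symmetric in the labels 0 and 1. From now on we fix an arbitrary pair obeying (1) and prove the claims about $\mathcal H_0$, for which the target exponents are $R$ and $J$.

## V. PROOF OF CONVERSE

Let $\mathbb Q_{U,V}$ be the law of three independent i.i.d. sequences with $T_{0,k}\sim P_0$, $T_{1,k}\sim U$ and $X_k\sim V$. Then $\mathbb Q_{P_1,P_0}=\mathbb P_0$. If $V\ne P_0$ has full support, $\mathbb Q_{V,V}$ is the law under $\mathcal H_1$ for the pair $(P_0,V)$, so the universality constraints apply to it.

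We need one lemma, proved in Appendix A. It is a weak form of a classical inequality; see [1], [20] and [5, Lemma 1].

*Lemma 1:* Let $\mathbb Q=\mathbb Q_{U,V}$ and $\mathbb Q'=\mathbb Q_{U',V'}$, where all four distributions have full support. Suppose that $\tau$ is a stopping time with $\mathbb E_{\mathbb Q}[\tau]<\infty$, that $\mathcal E\in\mathcal F_\tau$, and that $\mathbb Q'(\mathcal E)\le q$ for some $q>0$. Then

$$\mathbb Q(\mathcal E)\log\frac1q\le1+\Big(\mathbb E_{\mathbb Q}[\tau]+\frac1\alpha\Big)\big(\alpha\mathrm D(U\|U')+\mathrm D(V\|V')\big).$$

### A. Under Expected-Stopping-Time Universality Constraint

Take $\mathbb Q=\mathbb Q_{W,W}$, $\mathbb Q'=\mathbb P_0$ and $\mathcal E=\{\delta_n=1\}$. Universality gives $\mathbb Q(\mathcal E)\to1$ and $\mathbb E_{\mathbb Q}[\tau_n]\le n$. For any $r<e_0$ and all large $n$, we may take $q=2^{-nr}$. Lemma 1 then reads

$$(1-o(1))\,nr\le1+(n+1/\alpha)R.$$

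Thus $r\le R$, and so $e_0\le R$. ∎

### B. Under Error-Probability Universality Constraint

Take $\mathbb Q=\mathbb P_0$, $\mathbb Q'=\mathbb Q_{M,M}$ with $M=\frac{\alpha P_1+P_0}{1+\alpha}\ne P_0$, and $\mathcal E=\{\delta_\beta=0\}$. Universality gives $\mathbb Q(\mathcal E)\ge1-\beta$ and allows $q=\beta$. By Lemma 1,

$$(1-\beta)\log\frac1\beta\le1+(\mathbb E_0[\tau_\beta]+1/\alpha)J,$$

which also holds trivially if $\mathbb E_0[\tau_\beta]=\infty$. Letting $\beta\to0$ gives $\tilde e_0\le J$. ∎

## VI. PROOF OF ACHIEVABILITY

For $i\in\{0,1\}$, measure the deviation of the types from the true distributions by

$$I_{i,k}=\alpha\mathrm D\big(\Pi_{T_i^{N_k}}\|P_i\big)+\mathrm D(\Pi_{X^k}\|P_0),$$

and define the random series

$$Z_i=\sum_{k=1}^\infty2^{k(I_{i,k}-f(k))}.$$

Identity (2) with $P=P_0$ shows that $I_{0,k}\ge G_{0,k}$. Also, each $k$ with $I_{i,k}>f(k)$ contributes more than 1 to $Z_i$, so

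$$\#\{k\ge1:\ I_{i,k}>f(k)\}\le Z_i. \tag{4}$$

We use two lemmas, whose short proofs are in Appendices B and C. The first is the probability estimate. The second is deterministic.

*Lemma 2:* For $i\in\{0,1\}$, $\mathbb E_0[Z_i]\le\frac1{d-1}\le1$.

*Lemma 3:* For every $\epsilon>0$ there is an integer $k_\epsilon\ge1$ such that, for all $k\ge k_\epsilon$ and all sample paths,

$$G_{1,k}\le f(k)\ \Longrightarrow\ I_{1,k}>f(k)+R-\epsilon, \tag{5}$$

$$I_{1,k}\le f(k)\ \Longrightarrow\ G_{1,k}>f(k)+J-\epsilon. \tag{6}$$

Fix $0<\epsilon<\min(R,J)$. The bounds on $\tau$ below do not presuppose $\tau<\infty$, so they also show that both tests stop almost surely.

### A. Under Expected-Stopping-Time Universality Constraint

Let $(\tau,\delta)$ be STMT.

*1) Universality:* If $n-1\le k<\tau$, then $I_{0,k}\ge G_{0,k}>f(k)$. By (4),

$$\tau\le n-1+Z_0. \tag{7}$$

Lemma 2 gives $\mathbb E_0[\tau]\le n$ for every $n\ge2$.

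*2) Error Exponent:* Let $n>k_\epsilon$. If $\delta=1$, then $G_{1,\tau}\le f(\tau)$. By (5), the $\tau$-th term of $Z_1$ then exceeds $2^{\tau(R-\epsilon)}$. Since $\tau\ge n-1$,

$$\{\delta=1\}\subseteq\{Z_1>2^{(n-1)(R-\epsilon)}\}. \tag{8}$$

Markov's inequality and Lemma 2 give $\pi_{1|0}\le2^{-(n-1)(R-\epsilon)}$. Hence the error probability vanishes, and letting $\epsilon\to0$ gives $e_0\ge R$. This completes the proof of Theorem 1. ∎

### B. Under Error-Probability Universality Constraint

Let $(\tau,\delta)$ be STDT.

*1) Universality:* If $\delta=1$, then $I_{0,\tau}\ge G_{0,\tau}>f(\tau)+b/\tau$, so the $\tau$-th term of $Z_0$ exceeds $2^b$. Therefore

$$\{\delta=1\}\subseteq\{Z_0>2^b\}. \tag{9}$$

Markov's inequality and Lemma 2 give $\pi_{1|0}\le2^{-b}/(d-1)=\beta$ for every $\beta\in(0,1)$.

*2) Error Exponent:* Let $m=\max\{k_\epsilon,\lceil b/(J-\epsilon)\rceil\}$. If $m\le k<\tau$, then

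$$G_{1,k}\le f(k)+b/k\le f(k)+J-\epsilon,$$

so (6) forces $I_{1,k}>f(k)$. By (4),

$$\tau\le m+Z_1. \tag{10}$$

Lemma 2 gives $\mathbb E_0[\tau]\le m+1$. As $\beta\to0$, we have $m/\log(1/\beta)\to1/(J-\epsilon)$, and thus $\tilde e_0\ge J-\epsilon$. Letting $\epsilon\to0$ completes the proof of Theorem 2. ∎

*Remark 2:* Relations (7)–(10) give a precise form to the duality between matching and discriminating noted in [5]. The series $Z_0$ enforces universality, bounding the delay of STMT and the error of STDT. The series $Z_1$ yields the exponents, bounding the error of STMT and the delay of STDT. Inequality (10) takes the place of Lemmas 3–5 of [5], and (8) takes the place of its Appendix B3.

## APPENDIX

### A. Proof of Lemma 1

The two steps are Wald's identity and the easy half of the Donsker–Varadhan formula, and we verify both directly.

Let $L_k$ be the log-likelihood ratio of $\mathbb Q$ to $\mathbb Q'$ on $\mathcal F_k$, and set $L_0=N_0=0$. The increments $L_k-L_{k-1}$ are uniformly bounded. Under $\mathbb Q$, the $k$-th increment is independent of $\{\tau\ge k\}$ and has mean $(N_k-N_{k-1})\mathrm D(U\|U')+\mathrm D(V\|V')$. Since $\mathbb E_{\mathbb Q}[\tau]<\infty$, we may take expectations term by term in $L_\tau=\sum_k(L_k-L_{k-1})\mathbb 1\{\tau\ge k\}$. This gives

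$$\mathbb E_{\mathbb Q}[L_\tau]=\mathbb E_{\mathbb Q}[N_\tau]\,\mathrm D(U\|U')+\mathbb E_{\mathbb Q}[\tau]\,\mathrm D(V\|V').$$

Now let $w=1/q$ on $\mathcal E$ and $w=1$ elsewhere. As $w\mathbb 1\{\tau=k\}$ is $\mathcal F_k$-measurable,

$$\mathbb E_{\mathbb Q}[w2^{-L_\tau}]=\sum_{k\ge1}\mathbb E_{\mathbb Q'}[w\mathbb 1\{\tau=k\}]\le\mathbb E_{\mathbb Q'}[w]\le2.$$

Jensen's inequality for the logarithm yields $\mathbb Q(\mathcal E)\log\frac1q-\mathbb E_{\mathbb Q}[L_\tau]\le1$. The lemma follows from $N_\tau\le\alpha(\tau+1/\alpha)$. ∎

### B. Proof of Lemma 2

Let $Y^\ell$ be i.i.d. from a distribution $P$ of full support. A sequence $y^\ell$ of type $U$ satisfies $P^{\otimes\ell}(y^\ell)\,2^{\ell\mathrm D(U\|P)}=U^{\otimes\ell}(y^\ell)$. There are at most $(\ell+1)^d$ types, so

$$\mathbb E\big[2^{\ell\mathrm D(\Pi_{Y^\ell}\|P)}\big]=\sum_{\text{types }U}U^{\otimes\ell}\{y^\ell:\Pi_{y^\ell}=U\}\le(\ell+1)^d.$$

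Apply this to the independent sequences $T_i^{N_k}$ and $X^k$, using $\alpha k\le N_k$. By the definition of $f$,

$$\mathbb E_0[Z_i]\le\sum_{k\ge1}(N_k+1)^d(k+1)^d\,2^{-kf(k)}=\sum_{k\ge1}(k+1)^{-d}\le\int_1^\infty u^{-d}\,\mathrm du=\frac1{d-1}.\qquad\blacksquare$$

### C. Proof of Lemma 3

The quantities $G_{1,k}$ and $I_{1,k}$ are the values, at the pair $(\Pi_{T_1^{N_k}},\Pi_{X^k})$, of

$$G(U,V)=\mathrm{GJS}(U,V,\alpha),\qquad I(U,V)=\alpha\mathrm D(U\|P_1)+\mathrm D(V\|P_0).$$

Both functions are nonnegative and continuous on the compact set $\mathcal P(\mathcal X)^2$, and $f(k)\to0$. Suppose that (5) or (6) fails for infinitely many $k$. Choose an offending pair of types for each such $k$, and let $(U,V)$ be a subsequential limit of these pairs.

In the case of (5), $G(U,V)=0$ and $I(U,V)\le R-\epsilon$. But $G(U,V)=0$ means $U=V$, and then $I(U,V)\ge R$ by (3).

In the case of (6), $I(U,V)=0$ and $G(U,V)\le J-\epsilon$. But $I(U,V)=0$ means $(U,V)=(P_1,P_0)$, and then $G(U,V)=J$.

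Either case is a contradiction. ∎
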